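# The Asymptotic Cost of Decentralized List Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized list scheduling, an idle processor tries to take half of the queue of a random victim. For $W$ unit independent tasks on $m$ processors, Tchiboukdjian, Gast and Trystram bounded the expected makespan by $W/m+3.24\log_2W+O(1)$. Their analysis charges every step for the largest possible contention among thieves.

This paper determines how much contention really occurs. We first give a criterion under which contention is negligible. We deduce that for all sufficiently large $m$, all $W\ge m$ and any initial placement, the expected makespan is at most $W/m+2.68\log_2(W/m)+3.33\log_2m$. Next, we let all tasks start in one queue and $m,W\to\infty$ with $\log W=o(m)$. We compute the exact coefficient of $\log_2W$ as a function of the limit of $\log m/\log W$. It is about $2.678$ when this limit is $0$, and about $3.235$ when it is at least $1$. Finally, for fixed $m$, we show that the worst-case expected excess over $W/m$ is bounded in $W$ if and only if $m$ is a power of two.

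## 1. Introduction

### 1.1 Context and motivations

A centralized list schedules $W$ unit independent tasks on $m$ processors in time $\lceil W/m\rceil$. If each processor has its own queue, idle processors must search for work, and the makespan $C_{\max}$ is larger. The *overhead* $C_{\max}-W/m$ measures the price of this search.

Part of the price comes from contention. When several thieves choose the same victim in the same step, only one is served. A request is therefore less useful when many processors are idle together. To find the true overhead, one has to know how the requests are spread over time.

### 1.2 Related works

Logarithmic bounds on the overhead of work stealing follow from the analyses of Blumofe and Leiserson [4] and of Arora, Blumofe and Plaxton [1]. Sanders [8] studied the closely related random polling scheme. In the model considered here, Tchiboukdjian et al. [11] obtained an expected overhead of at most $3.65\log_2W+O(1)$.

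The closest work is that of Tchiboukdjian, Gast and Trystram [10]. Their main theorem converts the decrease of a potential into a bound on the number of requests, by taking the least favourable number of thieves at each step. With the potential $\sum_iw_i^\nu$, which we also use, it gives $3.24\log_2W+O(1)$. They give instances with a lower bound of coefficient $1$, and measure a slope near $2.37$ in simulations. Gast, Khatiri, Trystram and Wagner [7] extended the method to latencies and wrote it in supermartingale form. They quote $3.24$ as the best known constant, and we know of no later improvement.

Several of our tools come from branching random walks. Counting descendants by exponential tilting is classical; see Biggins [3]. The reciprocal of our constant $2.678\ldots$ is the saturation level constant of random binary search trees (Devroye [5]). The change of exponent in Section 5.3 follows the path constraint described by Fang and Zeitouni [6] for time-inhomogeneous walks. In our setting the branching rate is generated by the schedule itself, and controlling it is the main difficulty.

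Finally, Shi, Li, Johansson and Johansson [9] showed that a finite sequence of pairwise averages can equalize all initial vectors only when the dimension is a power of two, and that it then can. Section 6 uses the same arithmetic phenomenon.

### 1.3 Contributions

Our main tool, Theorem 1, shows that after a long period with few requests, only a small fraction of the processors is idle at any one time, and it says how long this lasts. We obtain the following results for the unmodified algorithm of [10].

- For all sufficiently large $m$, all $W\ge m$ and any initial placement, the expected overhead is at most
$$\min\Bigl\{2.68\log_2\frac Wm+3.33\log_2m,\quad 2.79\log_2\frac Wm+3.24\log_2m\Bigr\}.$$
The second expression is below the bound of [10] throughout this range (Theorem 2).
- Suppose that the tasks start in one queue, that $m,W\to\infty$ with $\log W=o(m)$, and that $\min(1,\log m/\log W)\to\theta$. Then the overhead is $(\kappa(\theta)+o(1))\log_2W$ for an explicit function $\kappa$. We have $\kappa(0)\approx2.678$ and $\kappa(1)\approx3.235$ (Theorem 3).
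- If $m$ is a fixed power of two, the expected overhead is bounded independently of $W$. For any other fixed $m$, it is of order $\log W$ when the tasks start in one queue (Theorem 4). Some upper restriction on $W$ is therefore necessary in the previous item.

### 1.4 Content

Section 2 fixes the model and the notations, and Section 3 proves the main theorem. Section 4 derives the bound for arbitrary initial placements. Section 5 computes the exact constant, and Section 6 treats a fixed number of processors.

## 2. Model and notations

### 2.1 Model of the distributed list

We use the model of [10, Section 4]. There are $m\ge2$ processors. At step $t=0,1,\dots$, processor $i$ holds $w_i(t)$ tasks, called its *load*. Each of the $r_t$ idle processors sends a request to one of the other $m-1$ processors, uniformly and independently.

A processor of load $v\ge1$ executes one task. If it receives no request, its load becomes $v-1$. Otherwise it keeps $\lfloor v/2\rfloor$ tasks, and one of its thieves gets $\lfloor(v-1)/2\rfloor$. We continue the process after $C_{\max}$ with all processors idle, and we write $\mathcal F_t$ for the history up to time $t$.

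Put
$$n=\log_2W,\qquad \ell=\log_2m,\qquad x_t=\frac{r_t}m,\qquad q_t=1-\Bigl(1-\frac1{m-1}\Bigr)^{r_t}.$$
An active processor receives a request with probability $q_t$. We have $q_t\le2x_t$ and
$$1-e^{-x_t}\le q_t\le(1+O(1/m))(1-e^{-x_t}).\tag{1}$$

Constants in $O(\cdot)$ may depend on auxiliary parameters such as $K,c,\delta$, but not on $m$, $W$ or the initial placement. In Sections 3 to 5, $m$ is large in terms of these parameters. "W.h.p." means with probability tending to one.

### 2.2 Clock, blocks and pieces

The *clock* is $U_t=\sum_{s<t}x_s$. Each processor either works or sends a request, so the overhead is
$$\Omega:=C_{\max}-W/m=U_{C_{\max}}.$$

Let $\tau(u)=\min\{t:U_t\ge u\}$. Fix an integer $K\ge20$ and put $\tau_i=\tau(iK)$. *Block* $i$ is the interval $[\tau_i,\tau_{i+1})$, and $D_i=\tau_{i+1}-\tau_i$ is its *duration*. Over $k$ consecutive blocks the clock advances by an amount in $(kK-1,kK+1)$.

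Given $0<\delta\le1/10$, a block is *calm* if $x_t\le\delta$ at all its steps. A calm block ends by time $C_{\max}$.

On an interval where the clock advances by $a=O(1)$, we have
$$e^{-a-1}\le\prod(1-q_t)\le e^{-a},\qquad \prod(1+q_t)\le e^{a+1}.\tag{2}$$

The content of a queue is a *piece*. In one step a piece has one child, or it *splits* into two children if it receives a request. We keep pieces of load zero as *ghosts*. A ghost has only ghost children, and splits with probability $q_t$ by an independent coin. The other pieces are *real*, and there are at most $m$ of them.

Given $\mathcal F_t$, every piece splits with probability $q_t$. These events have nonpositive pairwise correlations, because $(1-\frac2{m-1})^{r_t}\le(1-q_t)^2$.

### 2.3 Properties of the rates

For $0\le x\le1$ and $\nu\ge0$, define
$$\psi(x,\nu)=-\log_2\bigl(e^{-x}+(1-e^{-x})2^{1-\nu}\bigr),\qquad f(\nu)=\psi(1,\nu),\qquad g(\nu)=\frac{1-2^{1-\nu}}{\ln2}.$$
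The ratio $\psi/x$ extends smoothly to $x=0$, where it equals $g$. A prime denotes a derivative in $\nu$, and we write $F^*=\nu F'-F$.

For $x>0$, the functions $\psi,f,g$ are increasing and strictly concave in $\nu$, and they vanish at $\nu=1$. Hence $\psi^*,f^*,g^*$ are decreasing. As a function of $x$, $\psi$ is concave for $\nu\ge1$ and convex for $\nu\le1$. Therefore
$$xf\le\psi\le xg\quad(\nu\ge1),\qquad xg\le\psi\le xf\le0\quad(\nu\le1).\tag{3}$$
Also $\psi\ge(1-e^{-x})g$, since $-\ln(1-y)\ge y$.

Our two constants are
$$\gamma=\min_{\nu>1}\frac\nu{g(\nu)}\approx2.6783,\qquad \Gamma=\min_{\nu>1}\frac\nu{f(\nu)}\approx3.235.$$
The first is the root above $1$ of $\gamma=1+\ln(2\gamma)$. The second is the constant that [10] rounds to $3.24$. The minimizers $\nu_g\approx2.42$ and $\nu_f\approx2.94$ are the zeros of $g^*$ and $f^*$. In particular $2^{1-\nu_g}=1/\gamma$ and $f'(\nu_f)=1/\Gamma$. We also use $f(2)>0.548$ and $f^*(2)<0.38$.

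With $z=2^{1-\nu}$ we have $\psi'=z/\bigl(\frac1{1-e^{-x}}-1+z\bigr)$. Since $\frac12\le\frac1{1-e^{-x}}-\frac1x\le0.6$ on $(0,1]$,
$$\psi'(x,1)\ge\frac x{1.6},\qquad \psi'(x,3)\le\frac x3,\tag{4}$$
and $\psi'(x,\nu_g)\ge x/\gamma$. By (3) and monotonicity, it follows that
$$\psi'(x,\nu)\ge\frac x\gamma\quad\text{and}\quad\psi^*(x,\nu)\ge0\qquad(0\le\nu\le\nu_g).\tag{5}$$

Finally, put $\Psi_t(\nu)=\sum_{s<t}\psi(x_s,\nu)$ and $\Delta_i=\Psi_{\tau_{i+1}}-\Psi_{\tau_i}$.

## 3. Principle of the analysis and main theorem

A step adds $x_t$ to the overhead. For $\nu>1$, it multiplies the expected potential $\sum_iw_i^\nu$ by at most $2^{-\psi(x_t,\nu)}$. The method of [10] amounts to using $\psi\ge xf$ at every step, which leads to $\Gamma$. In calm blocks $\psi$ is close to $xg$, which leads to $\gamma$.

Large loads do not by themselves make a block calm. A steal leaves two processors with nearly equal loads, so many processors could run out of work together. The next theorem excludes this.

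**Theorem 1.** *Let $c>1/\gamma$ and $0<\delta\le1/10$, and let $K$ be large enough in terms of $c$. There is an integer $C$ with the following property. For every $W$, every initial placement and all integers $i_0\ge2$ and $k\ge1$, with probability $1-O(k/m)$ all pairs $i_0\le j<i\le i_0+k$ satisfy*
$$i-j\ge C\ \text{ and }\ \log_2D_j\ge cK(i-j)+C\quad\Longrightarrow\quad\text{block $i$ is calm.}$$

The proof has two parts. We show that a long block is followed by other long blocks. We then show that repeated long blocks scatter the loads, so that few processors finish simultaneously.

### 3.1 Growth of a family of pieces

Choose $N$ pieces at a stopping time $s$. Let the vector $X_t$ count their descendants at time $t$, classified in one of three ways. In each case $P_0$ describes the children of pieces that do not split, and $P_1$ the children of pieces that split.

- In a single class: $P_0X=X$ and $P_1X=2X$.
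- By the number $d$ of splits since time $s$: $P_0X=X$ and $P_1X(d)=2X(d-1)$.
- By load $w\ge1$, ignoring ghosts: $P_0X(w)=X(w+1)$ and $P_1X(w)=X(2w)+2X(2w+1)+X(2w+2)$.

Define $\bar X_s=X_s$ and $\bar X_{t+1}=((1-q_t)P_0+q_tP_1)\bar X_t$, using the actual random values $q_t$.

**Lemma 1.** *Let $a,y>0$. Given $\mathcal F_s$, with probability at least $1-e^{52a}N/y^2$ we have $\|X_t-\bar X_t\|_2\le y$ for all $t\ge s$ with $U_t-U_s\le a$.*

*Proof.* Let $Y_t$ count by class the pieces that split at step $t$, and let $E_t=X_t-\bar X_t$. Then
$$E_{t+1}=((1-q_t)P_0+q_tP_1)E_t+(P_1-P_0)(Y_t-q_tX_t).$$
Given $\mathcal F_t$, the vector $Y_t-q_tX_t$ is centred and has mean squared norm at most $q_t\|X_t\|_1$. Since $\|P_0\|\le1$ and $\|P_1\|\le4$,
$$\mathbb E[\|E_{t+1}\|_2^2\mid\mathcal F_t]\le(1+3q_t)^2\|E_t\|_2^2+25q_t\|X_t\|_1.$$
Also $\mathbb E[\|X_{t+1}\|_1\mid\mathcal F_t]\le(1+q_t)\|X_t\|_1$. As $q_t\le2x_t$, the process $e^{-52(U_t-U_s)}(\|E_t\|_2^2+\|X_t\|_1)$ is a nonnegative supermartingale starting at $N$. The maximal inequality concludes. ∎

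**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Suppose that $N$ pieces have load at least $L$ at time $\tau_i$. Then, with conditional probability $1-O(1/N)$, both statements below hold.*

*(i) For every $\nu\in[0,3]$, put $L'=2^{-\Delta_i'(\nu)-C_0\sqrt K}L$. Either $D_i>L'$, or at least $2^{\Delta_i^*(\nu)-C_0\sqrt K}N$ pieces have load at least $L'$ at time $\tau_{i+1}$.*

*(ii) Let $c>1/\gamma$ and let $K$ be large in terms of $c$. Either $D_i>2^{1-cK}L$, or at least $2N$ pieces have load at least $2^{1-cK}L$ at time $\tau_{i+1}$.*

*Proof.* Classify by the number of splits, and let $z=2^{1-\nu}$. At the end of the block,
$$\bar X(d)=N\,2^{\nu d}\,\mathbb P\{B_\nu=d\}\prod_t(1-q_t+q_tz).$$
Here the $q_t$ are frozen, and $B_\nu$ is an auxiliary sum of independent Bernoulli variables with means $q_tz/(1-q_t+q_tz)$.

By (1), the product equals $2^{-\Delta_i(\nu)+O(K/m)}$, and $B_\nu$ has mean $\Delta_i'(\nu)+O(K/m)$. Its variance is at most $4(K+1)$. By Chebyshev's inequality, some $d$ within $5\sqrt K$ of the mean has $\mathbb P\{B_\nu=d\}\ge1/(20\sqrt K)$. For a suitable $C_0$, this $d$ satisfies
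$$2^{-d}L\ge2L',\qquad \bar X(d)\ge2\cdot2^{\Delta_i^*(\nu)-C_0\sqrt K}N.$$
Since $\Delta_i^*\ge-2(K+1)$, a single application of Lemma 1 gives $X(d)\ge\bar X(d)/2$ for all $\nu$ at once.

A step sends a load $v$ to $v-1$, or to at least $v/2-1$ in case of a split. The descendants with $d$ splits therefore have load at least $2^{-d}L-D_i$. This proves (i).

For (ii), fix $c'$ with $1/\gamma<c'<\min(c,1/2)$. By (4), some $\nu\in[1,3]$ has $\Delta_i'(\nu)=c'K$. By (3) and $g\le\nu/\gamma$,
$$\Delta_i^*(\nu)\ge\nu\bigl(c'K-(K+1)/\gamma\bigr).$$
For large $K$ this exceeds $C_0\sqrt K+1$, and $c'K+C_0\sqrt K\le cK-1$. Apply (i). ∎

### 3.2 Persistence of long blocks

**Lemma 3.** *Let $c>1/\gamma$, let $K$ be large in terms of $c$, and let $i\ge2$. With probability $1-O(1/m)$, some $1\le j\le12K$ satisfies $D_{i+j}\ge2^{-cKj}D_i$.*

*Proof.* Write $s_0=\tau_{i-2}$, $s=\tau_i$ and $s'=\tau_{i+1}$. Let $\mathcal A$ consist of the $\lceil e^{-4K}m\rceil$ most loaded queues at time $s_0$, and let $L$ be their smallest load. By Lemma 1 and (2), the following hold with probability $1-O(1/m)$.

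1. Up to time $s'$, the family $\mathcal A$ has at most $m/10$ descendants at each step.
2. At most $e^{2-2K}m$ of the $m$ queues present at $s_0$ do not split during $[s_0,s)$. They have at most $m/10$ descendants at each step of block $i$.
3. At least $e^{-8K}m$ members of $\mathcal A$ do not split during $[s_0,s')$.

If $D_i\le2^{cK}$, the lemma holds with $j=1$. We may thus assume $D_i\ge8K+8$.

Fewer than $2K+2$ steps of block $i$ have $x_t\ge1/2$. So at some step $t\ge s'-2K-2$ of the block there are more than $m/2$ real pieces. By 1 and 2, one of them descends from a piece outside $\mathcal A$ through a split in $[s_0,s)$.

Its ancestor at time $s$ has load greater than $t-s$. Going further back, each step adds at least one to the load, and the split at least doubles it. Hence $L\ge2(t-s)+(s-s_0)$. At time $s'$, the pieces in 3 therefore have load at least
$$L-(s'-s_0)\ge2(t-s)-D_i\ge D_i/2.$$

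Apply Lemma 2(ii) repeatedly, starting from these pieces. Their number cannot double $12K$ times, because $2^{12K}e^{-8K}>1$. So, except with probability $O(1/m)$, some $j\le12K$ has $D_{i+j}>2^{(1-cK)j}D_i/2\ge2^{-cKj}D_i$. ∎

### 3.3 Scattering of the loads

The next lemma is deterministic. It concerns the recursion satisfied by the tail sums of $\bar X$ when pieces are classified by load.

**Lemma 4.** *For all $A\ge6$ and $0<\varepsilon<1$ there are integers $M,B$ with the following property. Let $[0,T)$ be cut into $M$ segments of at least $B$ steps each. Let $0\le p_t\le q_t<1$, with $e^{-2A}\le\prod(1-q_t)\le e^{-A}$ on each segment. Let $G_0:\{1,2,\dots\}\to[0,1]$ be nonincreasing, and set*
$$G_{t+1}(w)=(1-q_t)G_t(w+1)+p_tG_t(2w)+p_tG_t(2w+1).$$
*Then $G_T(w)-G_T(w+1)\le\varepsilon(1+G_T(w))$ for every $w\ge1$.*

*Proof.* **Words and constants.** A *word* assigns one map to each step $t$. This is either $v\mapsto v+1$, with weight $1-q_t$, or one of the *splits* $v\mapsto2v$ and $v\mapsto2v+1$, each with weight $p_t$. The weight $\pi(\sigma)$ of a word $\sigma$ is the product of these weights. The words on one segment have total weight at most $e^{2A}$.

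Let $\eta=\varepsilon/17$. Choose an integer $a$ so large that, with $k=16a$ and $d=a(a+1)/2$,
$$(1-\eta)^{d-1}e^{4Ak}\le\eta.$$
Put $C_1=2^ae^{4Ak}$. Choose an integer $R\ge C_1/\eta$ and let $M=Rk$, so that also $2^{-M}\le\eta$. Finally let $B=2^b$, where $2^{-b}e^{6AM}\le\eta$.

Two sets of words on $[0,T)$ have small weight. Those with more than $b$ splits have total weight at most
$$2^{-b}\prod_t(1+3q_t)\le2^{-b}e^{6AM}\le\eta.\tag{6}$$
Those with splits in fewer than $M/4$ segments have total weight at most $2^Me^{AM/2-3AM/4}\le2^{-M}\le\eta$.

Group the segments into $R$ *windows* of $k$ segments. A window is *rich* for a word if it contains at most $b$ splits, and at least $2a$ of its segments contain a split. Every word outside the two small sets has at least $R/8$ rich windows.

**A backward chain.** Fix $w$. We may assume $G_T(w)>0$. Given a word, put $Z_T=w$ and obtain $Z_t$ by applying the map of step $t$ to $Z_{t+1}$. Unrolling the recursion shows that
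$$Q(\sigma)=\pi(\sigma)G_0(Z_0)/G_T(w)$$
is a probability measure. Under $Q$, the sequence $Z_t$ is a Markov chain in decreasing time (a Doob transform). Given $Z_{s'}=v$ and the later steps, a word $\sigma$ on $[s,s')$ has probability $\pi(\sigma)G_s(Z_s)/G_{s'}(v)$.

If this word has its splits at the set of steps $I$, then
$$Z_s=z(I)-\rho,\qquad z(I)=2^{|I|}v+\sum_{t=s}^{s'-1}2^{|I\cap[s,t)|}.\tag{7}$$
Here $\rho<2^{|I|}$ is the sum of $2^{j-1}$ over those $j$ for which the $j$th split, in increasing time, is $v\mapsto2v$. Let $\sigma_I$ be the word with split set $I$ and $\rho=0$.

Call $y$ *flat at time $s$* if $G_s(y+B)\ge(1-\eta)G_s(y)$.

**One window.** We claim that for every window $[s,s')$, conditionally on $Z_{s'}=v$,
$$Q(\text{the window is rich})\le\eta+C_1\,Q(Z_s\text{ is flat}).\tag{8}$$

Take a word for which the window is rich, with split set $I$. By using every other segment that contains a split, select $t_1<\dots<t_a$ in $I$ so that a whole segment lies between consecutive ones, and between $t_a$ and $s'$.

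Build sets $I_0,\dots,I_d$ as follows. Start from $I_0=\emptyset$, insert $t_a$, and move this element through $t_{a-1},\dots,t_1$. Then insert $t_a$ again and move it down to $t_2$. Continue until $I_d=\{t_1,\dots,t_a\}$. Each operation increases at least $B$ terms of the sum in (7). Since $z(I_d)\le z(I)$ and $\rho<B$, for $j<d$ we have
$$z(I_{j+1})\ge z(I_j)+B,\qquad z(I_j)\le Z_s.$$

Suppose first that none of $z(I_0),\dots,z(I_{d-1})$ is flat. Then
$$G_s(Z_s)\le(1-\eta)^{d-1}G_s(z(\emptyset))\le(1-\eta)^{d-1}e^{2Ak}G_{s'}(v).$$
The last inequality holds because $\pi(\sigma_\emptyset)\ge e^{-2Ak}$. All words on the window have total weight at most $e^{2Ak}$, so the words of this first kind have total probability at most $\eta$.

Otherwise, charge the word to a set $I'=I_j$, $j<d$, for which $z(I')$ is flat. Then $I'\subseteq I$ and $G_s(Z_s)\le G_s(z(I'))$. The words whose split set contains $I'$ have total weight
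$$\prod_{t\in I'}2p_t\prod_{t\notin I'}(1-q_t+2p_t)\le C_1\pi(\sigma_{I'}).$$
So the words charged to $I'$ have total probability at most $C_1Q(\sigma_{I'})$. Summing over $I'$ proves (8).

**Conclusion.** Stop the backward chain as soon as it reaches the beginning of a window at a flat point, or else at time $0$. By (8), the expected number of rich windows it crosses is at most $\eta R+C_1\le2\eta R$. By Markov's inequality, it crosses at least $R/8$ of them with probability at most $16\eta$.

Let $N_t$ be the number of splits in $[t,T)$. The recursion shows that
$$\xi_t=1-G_t(Z_t+2^{N_t})/G_t(Z_t)\in[0,1]$$
is a $Q$-martingale in decreasing time. Transitions to zeros of $G_t$ contribute nothing, because $G_t$ is nonincreasing. If the chain stops at a flat point and $N_0\le b$, the stopped value is at most $\eta$.

The two small sets of words have probability at most $2\eta/G_T(w)$. Optional stopping gives $\xi_T\le17\eta+2\eta/G_T(w)$. Multiply by $G_T(w)$. ∎

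We return to the schedule. From now on, a *segment* is a run of $12K$ consecutive blocks. By (2), it satisfies the product condition of Lemma 4 with $A=12K^2-1$.

**Lemma 5.** *For $0<\delta\le1/10$ there are integers $M',B'$ such that, for any fixed $M'$ consecutive segments, the following holds with probability $1-O(1/m)$. If each of them lasts at least $B'$ steps, then $x_t\le\delta$ throughout the last one.*

*Proof.* Take $M,B,b$ from Lemma 4 and its proof, with $\varepsilon=\delta e^{-12A}/40$. Let $M'=M+2$ and $B'\ge\max(B,(A+2)/\delta)$. Count time from the beginning of the first segment, and let $T$ be the end of the $M$th.

Classify all real pieces by load, and put $\mu_t=X_t/m$ and $\bar\mu_t=\bar X_t/m$. For any fixed $\beta>0$, Lemma 1 gives, with probability $1-O(1/m)$,
$$\|\mu_t-\bar\mu_t\|_2\le\beta\quad\text{throughout the $M'$ segments.}\tag{9}$$
Assume (9), and assume that each segment lasts at least $B'$ steps. We first show that $\bar\mu_T(w)\le5\varepsilon$ for every $w$, if $\beta$ is small enough.

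Use words with $p_t=q_t$ and $Z_T=w$. Then
$$\bar\mu_T(w)=\sum_v\mu_0(v)\sum_\sigma\pi(\sigma)\,\mathbf 1\{Z_0\le v<Z_0+2^{N_0}\}.$$
By (6), words with more than $b$ splits contribute at most $\varepsilon$.

Call a step *light* if $q_t<\lambda$, where $\lambda\le1/2$ is a constant to be fixed. Consider a contributing word $\sigma$ with at most $b$ splits, one of which is light. Erasing that split gives a word $\sigma'$ with $\pi(\sigma)\le2\lambda\pi(\sigma')$. Given $v$ and $\sigma'$, there are at most $2b\,2^b$ choices for $\sigma$. Indeed, once the rank and the map of the erased split are fixed, (7) shows that $Z_0$ is strictly decreasing in its position. These words thus contribute at most $4b2^b\lambda e^{2AM}$. Fix $\lambda$ so that this is at most $\varepsilon$.

At most $2AM/\lambda$ steps are not light. So the words without light splits are bounded in number, and they involve only a bounded number of initial loads $v$. Restrict $\mu_0$ to these loads and evolve it with $p_t=q_t\mathbf 1\{q_t\ge\lambda\}$. The result $\tilde\mu_T$ satisfies
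$$\tilde\mu_T\le\bar\mu_T,\qquad \bar\mu_T(w)\le\tilde\mu_T(w)+2\varepsilon.$$
The size of its support is bounded by a constant independent of $w$ and $\beta$. By (9), its total mass is at most $2$ when $\beta$ is small. Lemma 4, applied to its tail sums, gives $\tilde\mu_T(w)\le3\varepsilon$. Hence $\bar\mu_T(w)\le5\varepsilon$.

A step multiplies $\|\bar\mu_t\|_\infty$ by at most $1+3q_t$. Taking also $\beta\le\delta/8$, we get throughout the last two segments
$$\|\mu_t\|_\infty\le5\varepsilon e^{12A}+\beta\le\delta/4.$$

By the choice of $B'$, the first of these two segments contains a step with $x_t\le\delta$. We show that this inequality persists. We have
$$x_{t+1}=x_t+\mu_t(1)-Y/m,$$
where $Y$ is the number of pieces of load at least $3$ that split at step $t$. If $x_t\le3\delta/4$, then $x_{t+1}\le\delta$.

Now consider a step with $3\delta/4<x_t\le\delta$ and $\|\mu_t\|_\infty\le\delta/4$, conditions that are $\mathcal F_t$-measurable. At least $0.85m$ pieces have load at least $3$, and $q_t\ge0.7\delta$. So $Y$ has conditional mean at least $\delta m/2$ and variance at most $m$. Except with probability $O(1/m)$, we have $Y\ge\delta m/4$ and hence $x_{t+1}\le x_t$. Each such step advances the clock by more than $3\delta/4$, so there are $O(1)$ of them. A union bound finishes the proof. ∎

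### 3.4 Proof of Theorem 1

With probability $1-O(k/m)$, the conclusion of Lemma 3 holds at every index in $[i_0,i_0+k]$, and that of Lemma 5 holds for every run of $M'$ segments in this range. Take $C\ge\max(12KM',\log_2B')$, and let $j,i$ satisfy the hypothesis.

Iterating Lemma 3 from $j$ gives a sequence of indices $j'$, with gaps at most $12K$, such that $D_{j'}\ge2^{-cK(j'-j)}D_j$. For $j'\le i$, this is at least $2^C\ge B'$. Each of the $M'$ consecutive segments ending with block $i$ contains such an index. By Lemma 5, block $i$ is calm. ∎

## 4. Unit tasks with an arbitrary initial placement

### 4.1 Potential function and expected decrease

For $\nu\ge0$, let $\Phi_t(\nu)=\sum_{i:\,w_i(t)>0}w_i(t)^\nu$. Both children of a split have at most half of the load, so
$$\mathbb E[\Phi_{t+1}(\nu)\mid\mathcal F_t]\le(1-q_t+2^{1-\nu}q_t)\,\Phi_t(\nu).\tag{10}$$
The following lemma is the argument of [10, 7], without the maximization over $r_t$.

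**Lemma 6.** *Let $\nu>1$ and $y\ge0$, and let $s$ be a stopping time. With conditional probability at least $1-2^{-y}$,*
$$\Phi_t(\nu)\le2^{\,y-\Psi_t(\nu)+\Psi_s(\nu)}\,\Phi_s(\nu)\quad\text{for all }t\ge s.$$
*On this event, if $s<C_{\max}$, then*
$$f(\nu)(\Omega-U_s)\le\Psi_{C_{\max}}(\nu)-\Psi_s(\nu)\le\log_2\Phi_s(\nu)+y+2.$$

*Proof.* By (1) and (10), $2^{\Psi_t}\Phi_t$ is a nonnegative supermartingale. The maximal inequality gives the first claim. For the second, use $\Phi_{C_{\max}-1}\ge1$, $\psi\le2$ and (3). ∎

Taking $\nu=2$ and $s=0$ gives the rough bound
$$\mathbb P\{\Omega>3.65n+2y+4\}\le2^{-y}.\tag{11}$$
In particular, $\Omega/n$ is uniformly integrable.

### 4.2 Bound on the makespan

**Theorem 2.** *For all $\nu>1$ and $\varepsilon>0$ there is $m_0$ such that, for $m\ge m_0$, $W\ge m$ and any initial placement,*
$$\mathbb E[C_{\max}]\le\frac Wm+\Bigl(\gamma+\frac{\nu-\gamma g(\nu)}{f(\nu)}+\varepsilon\Bigr)\log_2\frac Wm+\Bigl(\frac\nu{f(\nu)}+\varepsilon\Bigr)\log_2m.$$
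*In particular, for all sufficiently large $m$ and all $W\ge m$:*

*(i) $\ \mathbb E[C_{\max}]\le W/m+2.68\log_2(W/m)+3.33\log_2m$;*

*(ii) $\ \mathbb E[C_{\max}]\le W/m+2.79\log_2(W/m)+3.24\log_2m$.*

*Proof.* It suffices to consider sequences of instances with $m\to\infty$ in which either always $n\le\ell^2$ or always $n>\ell^2$. Fix $c,\delta,K$ as in Theorem 1, with $(1-\delta)g(\nu)>f(\nu)$. At the end we let $c\downarrow1/\gamma$ and $\delta\downarrow0$.

Let $W_i$ be the work remaining at time $\tau_i$. Let $V\le\Omega$ be the clock time spent in calm blocks of index at least $2$. In such blocks, $\psi\ge(1-\delta)xg$ for every exponent above $1$.

**Case $n\le\ell^2$.** If $W_2=0$, then $\Omega=O(1)$, so suppose $W_2>0$. By (11), w.h.p. the schedule ends within the first $n$ blocks. It needs at least $W_2/m$ steps after $\tau_2$, so some $2\le j\le n$ has $D_j\ge W_2/(mn)$. Theorem 1, applied to the indices up to $2n$, gives w.h.p.
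$$V\ge\frac{\log_2W_2-\ell-\log_2n}{c}-O(1).\tag{12}$$
This derivation needs only $n\to\infty$ and $n=o(m)$.

Lemma 6 at time $\tau_2$, with $y=\sqrt n$, gives w.h.p.
$$f(\nu)(\Omega-V)+(1-\delta)g(\nu)V\le\nu\log_2W_2+o(n).$$
Insert (12). The resulting coefficient of $\log_2W_2$ is positive, because $g(\nu)/c<\nu$, so we may replace $\log_2W_2$ by $n$:
$$f(\nu)\,\Omega\le\nu n-\frac{(1-\delta)g(\nu)-f(\nu)}c\,(n-\ell)+o(n).$$
By uniform integrability this also holds in expectation, which gives the stated bound.

**Case $n>\ell^2$.** Let $k=\lceil\ell\rceil$ and $C_2=2cK+2$. We claim that, uniformly in $i\ge2$,
$$\mathbb P\{W_i\ge m^{C_2}\text{ and block }i+2k\text{ is not calm}\}=O(\ell/m).\tag{13}$$

Apply Lemma 6 at $\tau_i$, with exponent $2$ and $y=\ell$. Except with probability $1/m$,
$$W_{i+k}^2/m\le\Phi_{\tau_{i+k}}(2)\le m\,2^{-(kK-1)/2}W_i^2,$$
so $W_{i+k}\le W_i/2$. Some $j\in[i,i+k)$ then has $D_j\ge W_i/(2mk)$. If $W_i\ge m^{C_2}$, this gives $\log_2D_j\ge2cKk+C$, and Theorem 1 proves (13).

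We now count the non-calm blocks that start before $C_{\max}$. Apart from the first $2k+2$, they have index $i+2k$ with $i\ge2$ and $W_i>0$. In expectation:

- there are $O(n\ell/m)$ with $i\le n$ and $W_i\ge m^{C_2}$, by (13);
- there are $O(\ell)$ with $W_i<m^{C_2}$, by Lemma 6 applied at the first such $\tau_i$;
- there are $O(1)$ with $i>n$, by (11).

Thus $\mathbb E[\Omega-V]=o(n)$. Lemma 6 with exponent $\nu_g$ gives $(1-\delta)\mathbb E[V]\le\gamma n+O(1)$. Hence $\mathbb E[\Omega]\le\gamma n/(1-\delta)+o(n)$. This suffices, since both coefficients in the statement are at least $\gamma+\varepsilon$.

Finally, $\nu=\nu_g$ gives the coefficients $2.6783\ldots$ and $3.3276\ldots$, and $\nu=3$ gives $2.7883\ldots$ and $3.2358\ldots$. Taking $\varepsilon=10^{-3}$ yields (i) and (ii). ∎

## 5. Going further: the exact constant

In this section all tasks start in one queue, $m,W\to\infty$, and $\min(1,\ell/n)\to\theta\in[0,1]$. We show that the schedule has three phases. Almost all processors are idle in the first and the last, and almost all are busy in the second. Some phases are empty when $\theta$ is $0$ or $1$.

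### 5.1 Definition of the constant

In units of $n$, the first two phases will end at the clock times
$$u_1=\sup_{0\le\nu<1}\frac{\nu-\theta}{f(\nu)},\qquad u_2=u_1+\inf_{\nu>1}\frac{\nu-\theta-u_1f(\nu)}{g(\nu)}.$$
Let $\Lambda_u(\nu)$ be continuous and piecewise linear in $u$, with $\Lambda_0=0$. Its slope is $g(\nu)$ on $[u_1,u_2]$ and $f(\nu)$ elsewhere. Define
$$h=1-\max_{\nu>1}\frac{\Lambda_{u_2}(\nu)}\nu,\qquad \kappa(\theta)=u_2+\Gamma h.\tag{14}$$
For $\theta=0$ we get $u_1=0$, $u_2=\gamma$ and $h=0$, so $\kappa(0)=\gamma$. Until Theorem 3 we assume $\theta>0$, so that $n=O(\ell)$.

**Lemma 7.**

*(i) We have $0<u_1\le u_2$, with $u_1=u_2$ exactly when $\theta=1$. Moreover $\Lambda_{u_1}^*(\nu)<\theta$ for all $\nu>1$.*

*(ii) The maximum in (14) is attained at some $\nu_h\in[\nu_g,\nu_f]$. It satisfies $\Lambda_{u_2}^*(\nu_h)=0$ and $h=1-\Lambda_{u_2}'(\nu_h)>0$.*

*(iii) We have $\kappa(1)=\Gamma$, and $\gamma<\kappa(\theta)<\Gamma$ for $0<\theta<1$.*

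*Proof.* Taking $\nu=0$ shows that $u_1>0$. The function $E(\nu)=\nu-u_1f(\nu)$ is strictly convex, and $E(1)=1$.

If $\theta<1$, the supremum defining $u_1$ is attained at some $\nu_1<1$, and $E(\nu_1)=\theta$. If $\theta=1$, concavity gives $u_1=1/f'(1)$, so $E'(1)=0$, and we put $\nu_1=1$. In both cases $E$ increases on $[1,\infty)$. Thus $u_2-u_1\ge(1-\theta)\ln2$. For $\theta=1$, letting $\nu\downarrow1$ gives $u_2=u_1$.

The tangent to $E$ at $\nu>1$ has positive slope and passes strictly below $(\nu_1,\theta)$. Its value at $0$ is $\Lambda_{u_1}^*(\nu)$. This proves (i).

The derivative of $\Lambda_{u_2}/\nu$ has the sign of $\Lambda_{u_2}^*=u_1f^*+(u_2-u_1)g^*$. This function decreases, is nonnegative at $\nu_g$, and is nonpositive at $\nu_f$. Also $\nu_hh\ge\theta$, by the definition of $u_2$. This proves (ii).

Since $f<g$ on $(1,\infty)$, we have $1-u_2/\gamma\le h\le1-u_2/\Gamma$. The second inequality is an equality exactly when $u_1=u_2$. Together with $h>0$, this gives (iii). ∎

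### 5.2 The three phases

Let $(\nu_j)$ be a deterministic sequence in $[0,3]$, and put
$$H_i=n-\sum_{j<i}\Delta_j'(\nu_j),\qquad S_i=\sum_{j<i}\Delta_j^*(\nu_j).$$
We follow a family of about $2^{S_i}$ pieces of load about $2^{H_i}$.

**Lemma 8.** *Let $0<\varepsilon<\theta/4$, let $4C_0/\sqrt K\le\varepsilon/20$, and put $i_0=\lceil\varepsilon n/K\rceil$. W.h.p. the following holds for every $i\in[i_0,4n/K]$. If $S_j\ge S_{i_0}-0.4\varepsilon n$ for all $i_0\le j\le i$, then at least one of these statements is true:*

*(A) some $i_0\le j<i$ has $\log_2D_j\ge H_j-3\varepsilon n$;*

*(B) there are at least $\max(1,2^{S_i-2\varepsilon n})$ real pieces at time $\tau_i$.*

*Proof.* At step $t\le\theta n/2$, at most $2^t\le m^{0.6}$ processors are active. Hence $\tau_{i_0}=\varepsilon n+O(1)$. Up to that time $q_t\ge0.6$, and every descendant of the initial piece has load at least $2^{-t}W-t\ge W^{1-2\varepsilon}$.

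In each of these steps, the binary logarithm of the number of pieces grows by at least the fraction of pieces that split. This fraction lies in $[0,1]$ and has conditional mean at least $0.6$. By Azuma's inequality, there are w.h.p. at least $2^{\varepsilon n/2}$ pieces at time $\tau_{i_0}$.

Now apply Lemma 2(i) block after block. The terms $C_0\sqrt K$ add up to at most $\varepsilon n/20$. If the first alternative of that lemma occurs, we get (A). Until then, the family at time $\tau_j$ has at least $2^{0.45\varepsilon n+S_j-S_{i_0}}$ members.

As long as the hypothesis holds, this number is at least $2^{\varepsilon n/20}$, so the failure probabilities add up to $o(1)$. It is also at least $2^{S_j-2\varepsilon n}$, because $\psi^*(x,\nu)\le-\psi(x,0)\le x/\ln2$. This gives (B). ∎

Write $\hat\Lambda_u=\Psi_{\tau(un)}/n$.

**Lemma 9.** *For all $\zeta,\delta>0$, w.h.p. every step $t$ satisfies*
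$$x_t\ge1-\delta\ \text{ if }U_t/n\notin[u_1-\zeta,u_2+\zeta],\qquad x_t\le\delta\ \text{ if }U_t/n\in[u_1+\zeta,u_2-\zeta].$$
*Consequently $\hat\Lambda_u\to\Lambda_u$ and $\hat\Lambda_u'\to\Lambda_u'$ in probability, uniformly for bounded $u$ and $\nu$.*

*Proof.* We may assume that $\zeta$ and $\delta$ are small. The final assertion follows phase by phase from the first one, because $\psi/x$ is smooth on $0\le x\le1$.

**First phase.** Let $u=u_1-\zeta/2$, and choose $\nu\in[0,1)$ with $\nu-uf(\nu)<\theta$. By (10), a step multiplies the conditional expectation of $\Phi_t(\nu)$ by at most $2^{-f(\nu)}+O(1/m)$. By the maximal inequality, w.h.p.
$$m-r_t\le\Phi_t(\nu)\le2^{(\nu-uf(\nu))n+o(n)}=o(m)\qquad\text{for all }t\le un.$$
So $x_t=1-o(1)$ and $U_t=t-o(n)$ on this range.

**Second phase.** This phase exists only if $\theta<1$, and then $\ell=(\theta+o(1))n$. Let $u\in[u_1+\zeta/4,u_2-\zeta/2]$. By (3) and the first phase,
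$$\nu-\hat\Lambda_u(\nu)\ge\begin{cases}\nu-(u_1+\zeta/4)f(\nu),&0\le\nu\le1,\\ \nu-\Lambda_{u_2}(\nu)+\zeta g(\nu)/2-o(1),&1\le\nu\le\nu_g.\end{cases}$$
Apart from the $o(1)$, both expressions are continuous and strictly larger than $\theta$, by the definitions of $u_1$ and $u_2$. So there is $\eta>0$ such that, w.h.p., for all these $u$,
$$\nu-\hat\Lambda_u(\nu)\ge\theta+3\eta\qquad(0\le\nu\le\nu_g).\tag{15}$$

For $u\le4$, the functions $\hat\Lambda_u^*$ are Lipschitz on $[0,\nu_g]$ with an absolute constant. Fix a finite grid on whose cells they vary by less than $\eta$. Take $\varepsilon<\min(\eta/36,\theta/4)$, $c=1/\gamma+\eta/20$, and $K$ large.

W.h.p. the conclusion of Theorem 1 holds for the indices up to $4n/K$. W.h.p. the conclusion of Lemma 8 also holds for every constant sequence $\nu_j=\nu$ with $\nu$ in the grid. For these sequences $S_j$ is nondecreasing by (5), so the hypothesis of Lemma 8 is met.

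Suppose that some block $i$ with $iK/n\in[u_1+\zeta/2,u_2-\zeta/2]$ is not calm, and take the first one. Put $i'=i-C$ and $u=i'K/n$.

By (15), $\hat\Lambda_u^*(0)\ge\theta+3\eta$. On the other hand $\psi^*(x,\nu_g)=O(x^2)$, because $g^*(\nu_g)=0$. All earlier blocks of the range are calm, so
$$\hat\Lambda_u^*(\nu_g)\le\Lambda_{u_1}^*(\nu_g)+O(\zeta+\delta)+o(1)<\theta.$$
Here the implied constant is absolute, and we used Lemma 7(i). Hence some grid point $\nu$ satisfies $\theta+\eta\le\hat\Lambda_u^*(\nu)\le\theta+2\eta$.

Since $\nu(1-\hat\Lambda_u')=(\nu-\hat\Lambda_u)-\hat\Lambda_u^*$, inequality (15) shows that for this $\nu$
$$S_{i'}\ge(\theta+\eta)n,\qquad H_{i'}\ge\eta n/3.$$
Statement (B) at $i'$ would give more than $m$ real pieces, so (A) holds for some $j<i'$. By (5), for large $n$,
$$\log_2D_j\ge\frac{\eta n}4+\frac{(i'-j)K-1}\gamma\ge cK(i-j)+C.$$
By Theorem 1, block $i$ is calm, a contradiction.

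**Third phase.** Since $f\ge(1-1/e)g$, the definition of $u_2$ provides $\nu>1$ with $\nu-\Lambda_{u_2}(\nu)-\zeta f(\nu)<\theta$. The first two phases give $\hat\Lambda_{u_2}(\nu)\to\Lambda_{u_2}(\nu)$. By Lemma 6 and (3), w.h.p. $m-r_t\le\Phi_t(\nu)=o(m)$ whenever $U_t\ge(u_2+\zeta)n$. ∎

### 5.3 Asymptotics of the makespan

**Theorem 3.** *Let all tasks start in one queue. Suppose that $m,W\to\infty$, that $\log W=o(m)$, and that $\min(1,\log m/\log W)\to\theta$. Then*
$$\frac{C_{\max}-W/m}{\log_2W}\longrightarrow\kappa(\theta)$$
*in probability and in $L^1$, where $\kappa$ is given by (14). In particular, the limit is $\gamma$ if $\log m=o(\log W)$, and it is $\Gamma$ if $W\le m$.*

*Proof.* Suppose first that $\theta=0$. At most $2^t$ processors are active at step $t$, so $\tau_2=O(1)$ and $W_2=W-O(1)$. By (12), for every $c>1/\gamma$ we have $\Omega\ge n/c-o(n)$ w.h.p. Theorem 2 gives $\mathbb E[\Omega]\le(\gamma+o(1))n$. These two bounds imply convergence in $L^1$.

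Now let $\theta>0$. By (11), it is enough to prove convergence in probability.

**Upper bound.** Let $s=\tau(u_2n)$. By Lemmas 6 and 9, w.h.p. $\Phi_s(\nu_h)\le2^{\nu_hhn+o(n)}$. Since $\nu_h\le\nu_f$,
$$\Phi_s(\nu_f)\le\Phi_s(\nu_h)^{\nu_f/\nu_h}\le2^{\nu_fhn+o(n)}.\tag{16}$$
Lemma 6 at time $s$, with exponent $\nu_f$, gives $\Omega\le(u_2+\Gamma h)n+o(n)$ w.h.p.

**Lower bound.** Take $\nu_j=\nu_h$ for $jK<u_2n$, and $\nu_j=\nu_f$ afterwards. By Lemma 9, uniformly in $u=jK/n\le4$, the pair $(H_j/n,S_j/n)$ is w.h.p. within $o(1)$ of
$$(H(u),S(u))=\begin{cases}\bigl(1-\Lambda_u'(\nu_h),\ \Lambda_u^*(\nu_h)\bigr),&u\le u_2,\\ \bigl(h-(u-u_2)/\Gamma,\ 0\bigr),&u\ge u_2.\end{cases}$$

The function $H$ decreases and vanishes at $\kappa(\theta)$. The function $S$ is linear on $[0,u_1]$, with slope $f^*(\nu_h)\in[0,0.38)$, and then returns linearly to $0$ at $u_2$. By Lemma 7(i),
$$0\le S(u)\le S(u_1)=\theta-3\eta\quad\text{for some }\eta>0.$$
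Since $S\ge0$ and $S(\varepsilon)<0.38\varepsilon$, the hypothesis of Lemma 8 holds w.h.p.

It remains to exclude (A). By Lemma 6 and (16), w.h.p. every step $t$ of every block $j\le4n/K$ satisfies
$$\log_2\Phi_t(\nu_j)\le\bigl(\nu_jH(u)+S(u)\bigr)n+o(n).$$

Let $d=\lfloor D_j/(4K+4)\rfloor$, and suppose that $d\ge1$. Block $j$ contains fewer than $(K+1)m$ requests, so it contains $d$ consecutive steps with at most $m/4$ requests. At least $m/2$ processors neither send nor receive a request during these steps. Each of them has load at least $d$ at the first such step $t$, so $\Phi_t(\nu_j)\ge md^{\nu_j}/2$. Since $\ell\ge(\theta-o(1))n$ and $\nu_j\le3$, we obtain, whether or not $d\ge1$,
$$\log_2D_j\le\max(0,H(u)-\eta)\,n+o(n).$$

Fix $u^*<\kappa(\theta)$, and take $\varepsilon$ small enough that $3\varepsilon<\min(\eta,H(u^*))$. Then (A) fails for $i=\lfloor u^*n/K\rfloor$. By (B), work remains at time $\tau_i$, so $\Omega\ge u^*n-K$ w.h.p. ∎

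*Remark.* The case $\theta=1$ shows that the leading term in the main theorem of [10] is attained. That term therefore cannot be lowered using only the hypothesis of that theorem, and information on $r_t$ is needed. For every $\theta<1$ the true constant is strictly smaller. Numerically, $\kappa(1/2)\approx2.93$.

## 6. A fixed number of processors

Let $y_i(t)=t+w_i(t)$ be the date at which processor $i$ would run out of work if left alone. The vector $y$ changes only in *request steps*, which are the steps before $C_{\max}$ with $r_t\ge1$.

In such a step, the idle processors are those with the smallest coordinate. A thief and its victim both get the mean of their two coordinates, plus a number in $[0,1]$. So a request step averages some disjoint pairs of coordinates and adds a vector in $[0,1]^m$. If there are $k$ request steps in total, then $k/m\le\Omega\le k$.

**Theorem 4.** *Fix $m\ge2$.*

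*(i) If $m$ is a power of two, then $\mathbb E[C_{\max}]\le W/m+2m^{m^3+2}$ for every $W$ and every initial placement.*

*(ii) If $m$ is not a power of two and all tasks start in one queue, then every execution satisfies $C_{\max}\ge W/m+(1-o(1))(\log_2W)/m$ as $W\to\infty$.*

*Proof.* (i) A *move* replaces a smallest coordinate and another coordinate by their mean. We first show that any vector can be made constant in at most $m^2$ moves.

We maintain a partition of the coordinates into classes. The vector is constant on each class, and each class size is a power of two. Start with singletons.

If there are several classes, take one with the smallest value, say of size $2^a<m$. The classes of size at most $2^a$ have total size divisible by $2^{a+1}$. So the other such classes have total size at least $2^a$. Selecting them in decreasing order of size gives a subcollection of total size exactly $2^a$.

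Match its members with those of the chosen class, and average the pairs one at a time. These are moves, because the members of the chosen class that have not yet been averaged remain smallest. Each selected class doubles, and the chosen class disappears. After at most $m-1$ such rounds, one class is left.

Describe each move by the rank of the second coordinate in the sorted vector. A request step performs a prescribed move, up to an error of $1$ per coordinate, with probability at least $m^{-m}$. Indeed, if the processor of that rank is active, it suffices that all thieves choose it. If it is idle, the move changes nothing, and it suffices that all thieves choose idle processors.

Averaging and sorting are $1$-Lipschitz for the maximum norm. So from any state, with probability at least $m^{-m^3}$, within $m^2$ request steps either the schedule ends or $\max y-\min y\le2m^2$. In the latter case all loads are at most $2m^2$ at the next request step, and the schedule ends within $2m^2$ more steps. Hence $\mathbb E[k]\le m^{m^3+2}+2m^2$.

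(ii) By induction, after $k$ request steps each $y_i$ is an integer multiple of $2^{-k}W$ plus a number in $[0,k]$. At the end, $y_i=W/m+\Omega$ with $0\le\Omega\le k$. Since $m$ does not divide $2^k$, the distance from $W/m$ to these multiples is at least $W/(m2^k)$. Thus $W\le mk2^k$, which gives $k\ge(1-o(1))\log_2W$. Conclude with $\Omega\ge k/m$. ∎

## 7. Concluding remarks

Following the actual number of thieves, instead of its worst value, determines the leading term of the overhead for unit tasks. The table lists the results on $\mathbb E[C_{\max}]-W/m$. In every row, the upper bound of [10] is $3.24\log_2W+O(1)$.

| Setting | Expected overhead |
|---|---|
| Any placement, $m$ large, $W\ge m$ | $\le2.68\log_2(W/m)+3.33\log_2m$ |
| Any placement, $m$ large, $W\ge m$ | $\le2.79\log_2(W/m)+3.24\log_2m$ |
| One queue, $m,W\to\infty$, $\log W=o(m)$, $\min(1,\log m/\log W)\to\theta$ | $(\kappa(\theta)+o(1))\log_2W$ |
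| Any placement, $m$ a fixed power of two | bounded in $W$ |
| One queue, any other fixed $m$ | of order $\log W$ |

Theorems 2 and 3 are asymptotic in $m$. The constants of Lemma 4 are very large, so we obtain no useful value of $m_0$. The slope $2.37$ measured in [10] lies below every limit allowed by Theorem 3. Slow convergence would be consistent with the $(\log m)^{-2}$ corrections known for branching systems with selection [2], but we have not proved a rate. The exact constants for cooperating thieves, weighted tasks and precedence constraints are not addressed here.
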